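# Deterministic Online Kernel Selection with Hypothesis Sketches Has Nearly Linear Regret in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Liao, Xu, and Wen (2021) obtained conditional $O(\sqrt T)$ regret bounds for two categories of online kernel selection over the Gaussian kernels with bandwidths in $[\sigma_{\min},\sigma_{\max}]$. Both categories are deterministic. Both commit, before each example arrives, to a hypothesis sketch: a weighted sum of Gaussians of one bandwidth centered at earlier examples. We study the best worst-case hinge regret of all such learners against competitors of bounded norm, with no limit on the buffer, the weights or the running time. Fix $\sigma_{\min}<\sigma_{\max}$. If the dimension satisfies $d/\ln T\to\infty$ and $d=T^{o(1)}$, this minimax regret is

$$T\left(\frac{\sigma_{\max}-\sigma_{\min}}{\sigma_{\max}+\sigma_{\min}}\right)^{(1+o(1))\ln T/\ln(d/\ln T)}=T^{1-o(1)}.$$

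If $d\ge T^{\alpha}$ for a fixed $\alpha>0$, it is linear in $T$. The upper bound is attained by keeping the bandwidth $\sqrt{\sigma_{\min}\sigma_{\max}}$ throughout, so selection does not even improve the leading constant in the exponent. Randomized selection escapes the lower bound. However, when $d/\ln T\to\infty$, it needs $T^{1-o(1)}$ kernel updates to reach $\tilde O(\sqrt T)$ regret against an adaptive adversary.

## Introduction

Online kernel selection chooses a kernel and trains a hypothesis in the same pass over the data. Its performance is measured by the regret against the best hypothesis of the best kernel. Predicting with one kernel per round keeps the model simple, and it separates kernel selection from multiple kernel learning. We ask how much regret this restriction costs.

For a finite kernel set, the usual approach treats the kernels as experts (Cesa-Bianchi and Lugosi 2006). The learner either samples a kernel (Yang et al. 2012; Foster et al. 2017) or combines several (Jin, Hoi, and Yang 2010). The known lower bounds of order larger than $\sqrt T$ rest on limited resources. Dekel, Shalev-Shwartz, and Singer (2008) showed that a bounded buffer limits the norm of the competitors that can be matched. Li and Liao (2022) proved a regret lower bound of order $\max\{\sqrt T,T/\sqrt V\}$ for a buffer of size $V$, and Li and Liao (2024) gave data-dependent versions. These bounds give only $\Omega(\sqrt T)$ when every example may be stored.

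For a continuous kernel space, adaptive kernel approaches update one bandwidth along with the weights (Chen et al. 2016; Zhang and Liao 2020). Zhang et al. (2021) organized such methods into two categories, OKS-SPT and OKS-TPS, by the order of selection and training. They emphasized worst-case rather than expected regret, and for OKS-SPT a logarithmic number of kernel updates. Their $O(\sqrt T)$ bounds need conditions on the data and the iterates. Their analysis uses a surrogate hypothesis space whose norms grow exponentially with the dimension. This leaves open whether better subroutines could give an unconditional bound with a moderate dependence on the dimension.

In this paper, we show that they cannot. We first define a class of learners that contains both categories. Then we construct a mixture of two Gaussians that these learners cannot fit, and derive the regret lower bound. Finally, we match the bound, including the leading constant in its exponent, with a learner that never changes its kernel.

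The closest technique is the polynomial approximation barrier for kernel methods in high dimension (Ghorbani et al. 2021; Donhauser, Wu, and Yang 2021). From it we borrow the idea that high-degree features of random points are nearly orthogonal. Those results concern independent inputs of essentially constant norm, where our target is essentially constant. Our obstruction lies in the radial direction, and our inputs depend on the learner. The Laguerre expansion of an exponential, which supplies the constant, is classical (see Wahlberg 1991).

## Notations and Preliminaries

Let $\kappa_\sigma(x,x')=\exp(-\|x-x'\|^2/2\sigma^2)$ on $\mathbb R^d$, with reproducing kernel Hilbert space $\mathcal H_\sigma$. Let $\Omega=[\sigma_{\min},\sigma_{\max}]$ with $0<\sigma_{\min}<\sigma_{\max}$, and put

$$\rho=\frac{\sigma_{\max}}{\sigma_{\min}},\qquad \theta=\frac{\rho-1}{\rho+1}.$$

We rescale the inputs so that $\sigma_{\min}\sigma_{\max}=1$. Then $\sigma^{-2}$ ranges over $[1/\rho,\rho]$. The positive constants $A,B,c,C,D$ depend only on $\rho$.

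The labels are $y_t\in\{-1,1\}$ and the loss is $\ell(v,y)=\max\{0,1-yv\}$. For a fixed radius $R\ge1$, the regret is

$$\mathrm{Reg}_T=\sum_{t=1}^T\ell(f_t(x_t),y_t)-\inf_{\sigma\in\Omega,\ \|f\|_{\mathcal H_\sigma}\le R}\ \sum_{t=1}^T\ell(f(x_t),y_t).$$

We use two standard facts. First, kernelized online gradient descent (KOGD; Kivinen, Smola, and Williamson 2001), started at zero with stepsize $W/\sqrt T$, has regret at most $W\sqrt T$ against every function of norm at most $W$ in its own space. Second (Steinwart, Hush, and Scovel 2006),

$$\|f\|_{\mathcal H_{\sigma'}}\le(\sigma/\sigma')^{d/2}\|f\|_{\mathcal H_\sigma}\qquad\text{for }\sigma'\le\sigma. \tag{1}$$

## Online Kernel Selection with Hypothesis Sketches

In this section, we define the learners and recall two baselines.

### Sketch Learners

**Definition 1.** At round $t$, before seeing $x_t$, a *sketch learner* chooses $\sigma_t\in\Omega$ and real weights $w^{(t)}_i$, and outputs

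$$f_t=\sum_{i<t}w^{(t)}_i\kappa_{\sigma_t}(\cdot,x_i).$$

A randomized sketch learner is assumed to have integrable weights. A *kernel update* is a round with $\sigma_t\ne\sigma_{t-1}$. We write $\mathrm{Reg}^*(T,d)$ for the infimum, over deterministic sketch learners, of the worst-case regret on sequences in $\mathbb R^d\times\{-1,1\}$.

OKS-SPT and OKS-TPS are deterministic sketch learners. They remain so under any deterministic replacement of their three subroutines, provided the buffer consists of earlier examples. Definition 1 also allows retraining from scratch at every round.

### Two Baselines

By (1), KOGD with the fixed bandwidth $\sigma_{\min}$ gives

$$\mathrm{Reg}^*(T,d)\le R\rho^{d/2}\sqrt T. \tag{2}$$

So the classical linear lower bound for deterministically choosing among experts does not transfer to this setting.

The expert approach removes the exponential factor. Take the $n=1+\lfloor d\log_2\rho\rfloor$ bandwidths $2^{j/d}\sigma_{\min}$ in $\Omega$. By (1), every competitor has norm at most $\sqrt2R$ for one of them. Run KOGD for each, with projection onto the ball of that radius. Exponential weights over these copies give regret $O(R\sqrt{T\ln(n+1)})$.

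Averaging the copies is deterministic, but uses several bandwidths at once. Sampling one copy per round gives a randomized sketch learner with the same bound in expectation, also against adaptive adversaries.

## Regret Analyses for Sketch Learners

In this section, we state the construction and the regret bounds, and compare them with earlier results. All proofs are in the supplementary material below.

### A Target That Sketches Cannot Fit

For $s>0$ and $u\in\{-1,1\}^d$, let $x(s,u)=\sqrt{2s/d}\,u$. We call $s=\|x\|^2/2$ the *shell* of this point and $u$ its *direction*. The target is

$$g=\tfrac12\kappa_{\sigma_{\min}}(\cdot,0)+\tfrac12\kappa_{\sigma_{\max}}(\cdot,0).$$

On shell $s$ it equals $g_0(s)=\frac12(e^{-\rho s}+e^{-s/\rho})$. For an integer $m\ge1$, set

$$\gamma=\frac{e^{-4\rho^2}}{16\rho^3},\qquad B=\max\Big\{10\rho,\ \rho\ln\frac{9\rho}{\gamma\theta^4}\Big\},$$

$$S=2\rho+Bm,\qquad J=[2\rho,S],\qquad \varepsilon=\theta^{m+1}\sqrt{\frac{\gamma}{Bm}}.$$

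Note that $S\le2Bm$ and $\varepsilon\le1$.

**Lemma 1.** *For every $b\in[1/\rho,\rho]$ and every real polynomial $P$ of degree less than $m$,*

$$\max_{s\in J}|g_0(s)-e^{-bs}P(s)|\ge\varepsilon .$$

We will show that a sketch is close to a Gaussian times a polynomial of degree less than $2m$, provided that

$$T\ge3\quad\text{and}\quad T\ln T\le\Big(\frac d{Am}\Big)^m, \tag{3}$$

where $A$ is a sufficiently large constant. Let $N=\binom dm$ and $\Phi(u)=(\prod_{l\in I}u_l)_{|I|=m}\in\mathbb R^N$. A list of directions $u_1,\dots,u_n$ is *well conditioned* if

$$\Big\|\sum_ic_i\Phi(u_i)\Big\|^2\ge\frac N2\sum_ic_i^2\qquad\text{for all real }c_1,\dots,c_n.$$

Sublists inherit this property.

**Lemma 2.** *Assume (3). With probability at least $3/4$, a list of $81^mT$ independent uniform directions is well conditioned and has all pairwise inner products at most $d/2$.*

**Lemma 3.** *Assume (3). Let $f=\sum_{i=1}^nw_i\kappa_\sigma(\cdot,x(s_i,u_i))$, where $0\le n\le T$, $\sigma\in\Omega$, $s_i\in J$, the directions are well conditioned, and the weights are arbitrary. Then there is a shell $s\in J$ such that, for a uniform direction $u$,*

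$$\Pr\big[\,|f(x(s,u))-g_0(s)|\ge\varepsilon/4\,\big]\ge81^{-m}.$$

### Regret Lower Bound

The adversary presents points where the learner misses $g$. Each such point also becomes a center that the learner can use. Lemma 3 shows that these points are common enough to be found in a small random pool, and Lemma 2 then keeps the centers well conditioned.

**Theorem 1.** *Assume (3).*

*(a) Every deterministic sketch learner has a sequence on which $\mathrm{Reg}_T\ge\varepsilon T/16$.*

*(b) Suppose a randomized sketch learner makes at most $U$ kernel updates in expectation against every adversary. Then an adversary who observes its past bandwidths can force $\mathbb E\,\mathrm{Reg}_T\ge\varepsilon T/16-3U$.*

*In both cases the examples satisfy $\|x_t\|^2\le4Bm$ and $\|x_t-x_{t'}\|\ge2\sigma_{\max}$ for $t\ne t'$. Only the two competitors $\kappa_{\sigma_{\min}}(\cdot,0)$ and $\kappa_{\sigma_{\max}}(\cdot,0)$ are needed.*

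**Remark 1.** These sequences satisfy the $\sqrt3\,\sigma$ separation conditions in Assumptions 1 and 2 of Zhang et al. (2021). Their theorems are not contradicted. Their $O(\sqrt T)$ rates suppress the dimension and use further conditions, including those in their Remarks 2 and 3. Theorem 1 shows that no choice of subroutines makes separation alone sufficient in high dimension.

### Regret Upper Bound without Selection

The bandwidth $\sigma=1$ is the geometric mean of the endpoints of $\Omega$. Its space does not contain the spaces of smaller bandwidth, but it is an approximate surrogate for all candidates. Put

$$\Lambda^2=\Big(\frac{10e^3}{\theta^2}\cdot\frac dm\ln\frac dm\Big)^m.$$

**Lemma 4.** *Let $m\ge1$ be an integer with $d\ge e^8m$. Let $K_\sigma$ be the kernel matrix of any finite list of points in $\mathbb R^d$. For all $\sigma\in\Omega$ and all real vectors $\nu$,*

$$\nu^\top K_\sigma\nu\le\Lambda^2\,\nu^\top K_1\nu+(\rho+1)\theta^{2m}\|\nu\|_1^2.$$

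**Theorem 2.** *Let $m\ge1$ be an integer with $d\ge e^8m$. On every sequence, KOGD with the fixed bandwidth $\sqrt{\sigma_{\min}\sigma_{\max}}$ and stepsize $R\Lambda/\sqrt T$ satisfies*

$$\mathrm{Reg}_T\le R\Lambda\sqrt T+R\sqrt{\rho+1}\;\theta^mT.$$

### Minimax Regret

Choosing $m$ in Theorems 1 and 2 gives the main result.

**Theorem 3.** *Let $T\ge3$ and $d\ge D\ln T$. Put $\lambda=\ln(d/\ln T)$ and $k=(\ln T)/\lambda$. Then*

$$\frac{c\,\theta^{k}}{\sqrt{k+1}}\;T\ \le\ \mathrm{Reg}^*(T,d)\ \le\ CR\,\theta^{(1-3(\ln\lambda)/\lambda)k}\;T.$$

*The upper bound is attained with no kernel updates. In the setting of Theorem 1(b), the expected regret can be forced to be at least the left side minus $3U$.*

**Corollary 1.** *Fix $\rho>1$ and $R\ge1$. In (a)–(c), let $T\to\infty$.*

*(a) If $d/\ln T\to\infty$, then $\mathrm{Reg}^*(T,d)=T^{1-o(1)}$. If also $d=T^{o(1)}$, then $\mathrm{Reg}^*(T,d)=T\theta^{(1+o(1))k}$.*

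*(b) If $d\ge T^\alpha$ for a fixed $\alpha>0$, then $\mathrm{Reg}^*(T,d)=\Theta(T)$.*

*(c) Let $d/\ln T\to\infty$ and fix $\delta>0$. A randomized sketch learner with expected regret $O(T^{1-\delta})$ against adaptive adversaries makes $T^{1-o(1)}$ expected kernel updates in the worst case.*

*(d) As $d\to\infty$, $\ \sup_T\mathrm{Reg}^*(T,d)/\sqrt T=e^{\Theta(d)}$.*

**Remark 2.** By (d), the exponential dependence on $d$ seen in the surrogate hypothesis space is unavoidable. It appears in every unconditional $O(\sqrt T)$ bound for a deterministic sketch learner, however that bound is proved.

### Comparisons with Existing Theoretical Results

| Result | Learner | Buffer | Regret |
|---|---|---|---|
| Zhang et al. (2021) | OKS-SPT, OKS-TPS | $O(\ln T)$ | $O(\sqrt T)$, conditional, $d$ suppressed |
| Li and Liao (2022) | memory-limited | $V$ | $\Omega(\max\{\sqrt T,T/\sqrt V\})$ |
| Baseline (2) | fixed $\sigma_{\min}$ | unlimited | $O(\rho^{d/2}\sqrt T)$ |
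| Expert baseline | randomized, or several bandwidths | unlimited | $O(\sqrt{T\ln(d+1)})$ |
| Theorem 3 | best deterministic sketch learner | unlimited | $T\theta^{(1+o(1))k}$ |
| Theorem 3 | randomized, $U$ updates, adaptive adversary | unlimited | at least $T\theta^{(1+o(1))k}-3U$ |

Table 1: Regret bounds for fixed $\rho$ and $R$. The last two rows assume $d/\ln T\to\infty$ and $d=T^{o(1)}$.

In the regime of Table 1, we observe the following: (a) with an unlimited buffer, the lower bound for deterministic sketch learners rises from $\Omega(\sqrt T)$ to $T^{1-o(1)}$; (b) neither order of selection and training improves on a fixed kernel in the leading term of the exponent; (c) the best worst-case and expected regrets of sketch learners differ by a factor $T^{1/2-o(1)}$.

## Conclusion

We determined the minimax hinge regret of deterministic sketch learners in high dimension, up to lower-order terms in the exponent. It is nearly linear, and a fixed kernel attains it. A learner that does substantially better must randomize its bandwidth or leave Definition 1, for example by combining bandwidths. Our results do not settle the exact exponent when $d=\Theta(\ln T)$, or the number of kernel updates needed against an oblivious adversary.

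## References

Cesa-Bianchi, N.; and Lugosi, G. 2006. *Prediction, Learning, and Games*. Cambridge University Press.

Chen, B.; Liang, J.; Zheng, N.; and Príncipe, J. C. 2016. Kernel least mean square with adaptive kernel size. *Neurocomputing* 191.

Dekel, O.; Shalev-Shwartz, S.; and Singer, Y. 2008. The Forgetron: A kernel-based perceptron on a budget. *SIAM Journal on Computing* 37(5).

Donhauser, K.; Wu, M.; and Yang, F. 2021. How rotational invariance of common kernels prevents generalization in high dimensions. In *ICML*.

Foster, D. J.; Kale, S.; Mohri, M.; and Sridharan, K. 2017. Parameter-free online learning via model selection. In *NIPS*.

Ghorbani, B.; Mei, S.; Misiakiewicz, T.; and Montanari, A. 2021. Linearized two-layers neural networks in high dimension. *Annals of Statistics* 49(2).

Jin, R.; Hoi, S. C.; and Yang, T. 2010. Online multiple kernel learning: Algorithms and mistake bounds. In *ALT*.

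Kivinen, J.; Smola, A. J.; and Williamson, R. C. 2001. Online learning with kernels. In *NIPS*.

Li, J.; and Liao, S. 2022. Worst-case regret analysis of computationally budgeted online kernel selection. *Machine Learning* 111.

Li, J.; and Liao, S. 2024. Learnability in online kernel selection with memory constraint via data-dependent regret analysis. arXiv:2407.00916.

O'Donnell, R. 2014. *Analysis of Boolean Functions*. Cambridge University Press.

Steinwart, I.; Hush, D.; and Scovel, C. 2006. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Transactions on Information Theory* 52(10).

Szegő, G. 1975. *Orthogonal Polynomials*, 4th edition. American Mathematical Society.

Vershynin, R. 2012. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*. Cambridge University Press.

Wahlberg, B. 1991. System identification using Laguerre models. *IEEE Transactions on Automatic Control* 36(5).

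Yang, T.; Mahdavi, M.; Jin, R.; Yi, J.; and Hoi, S. C. 2012. Online kernel selection: Algorithms and evaluations. In *AAAI*.

Zhang, X.; and Liao, S. 2020. Hypothesis sketching for online kernel selection in continuous kernel space. In *IJCAI*.

Zhang, X.; Liao, S.; Xu, J.; and Wen, J.-R. 2021. Regret bounds for online kernel selection in continuous kernel space. In *AAAI*.

## Supplementary Material

### Cited Results

**(F1)** (Szegő 1975.) The Laguerre polynomials $L_j$ are orthonormal for the weight $e^{-t}$ on $[0,\infty)$, and $|L_j(t)|\le e^{t/2}$ there. Moreover,

$$\int_0^\infty e^{-zt}L_j(t)\,dt=\frac{(z-1)^j}{z^{j+1}}\quad(z>0),\qquad \sum_{j\ge0}q^jL_j(t)=\frac{e^{-tq/(1-q)}}{1-q}\quad(|q|<1).$$

**(F2)** (Chebyshev's growth bound.) If $\deg P\le m$ and $s\ge s_0>0$, then $|P(s)|\le(4s/s_0)^m\max_{[0,s_0]}|P|$.

**(F3)** (Bonami's lemma; O'Donnell 2014, Chapter 9.) A polynomial $h$ of degree at most $j$ in independent uniform signs satisfies $\mathbb Eh^4\le9^j(\mathbb Eh^2)^2$.

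**(F4)** (Vershynin 2012, Theorem 5.62.) Let $X_1,\dots,X_n\in\mathbb R^N$, with $2\le n\le N$, be independent, with $\mathbb EX_iX_i^\top=I$ and $\|X_i\|^2=N$. Let $G$ be their Gram matrix and $\mu=N^{-1}\mathbb E\max_j\sum_{i\ne j}\langle X_i,X_j\rangle^2$. Then $\mathbb E\|G/N-I\|\le C_0\sqrt{\mu\ln n/N}$ for an absolute constant $C_0$.

We also record three consequences of (3):

$$d\ge Am,\qquad N\ge(d/m)^m\ge A^mT\ln T,\qquad \ln T\le d/A. \tag{4}$$

### Proof of Lemma 1

Translate $s$ by $2\rho$. The interval becomes $[0,Bm]$. The approximant becomes $\phi(s)=e^{-bs}P(s)$ for another polynomial $P$ of degree less than $m$. The target becomes

$$\tilde g(s)=\tfrac12e^{-2\rho^2}e^{-\rho s}+\tfrac12e^{-2}e^{-s/\rho}.$$

Let $j$ be the even number in $\{m,m+1\}$, and let $\psi(s)=\sqrt{2b}\,e^{-bs}L_j(2bs)$. By (F1), $\psi$ is a unit vector in $L^2(0,\infty)$ orthogonal to $\phi$. Also, for $a>0$,

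$$\int_0^\infty e^{-as}\psi(s)\,ds=\frac{\sqrt{2b}}{a+b}\Big(\frac{a-b}{a+b}\Big)^j\ge0.$$

Take $a=\rho$ if $b\le1$ and $a=1/\rho$ otherwise. Then $|a-b|/(a+b)\ge\theta$. By Cauchy–Schwarz,

$$\int_0^\infty(\tilde g-\phi)^2\ge\langle\tilde g,\psi\rangle^2\ge\Big(\frac{e^{-2\rho^2}}2\cdot\frac{\sqrt{2/\rho}}{2\rho}\,\theta^{m+1}\Big)^2=2\gamma\theta^{2m+2}. \tag{5}$$

Let $\Delta=\max_{[0,Bm]}|\tilde g-\phi|$. We may assume $\Delta\le1$. Then $|\phi|\le2$ on $[0,m/b]\subseteq[0,Bm]$, so $|P|\le2e^m$ there.

For $s\ge Bm$, put $v=bs/m\ge10$. Since $4ev\le e^{v/2}$, (F2) gives

$$|\phi(s)|\le2(4ev\,e^{-v})^m\le2e^{-bs/2}\le2e^{-s/(2\rho)}.$$

Also $0\le\tilde g(s)\le e^{-s/\rho}$. By the choice of $B$,

$$\int_{Bm}^\infty(\tilde g-\phi)^2\le9\rho e^{-Bm/\rho}\le(\gamma\theta^4)^m\le\gamma\theta^{2m+2}.$$

Subtracting this from (5) gives $Bm\Delta^2\ge\gamma\theta^{2m+2}$, that is, $\Delta\ge\varepsilon$. ∎

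### Proof of Lemma 2

Let $n=81^mT$ and $X_i=\Phi(u_i)$. These vectors satisfy the assumptions of (F4), with $n\le N$ by (4).

Given $u_j$, the variables $\langle X_i,X_j\rangle^2/N$ for $i\ne j$ are independent with mean 1. By (F3), their second moments are at most $9^m$. So their sum has mean $n-1$ and variance at most $9^mn$. Bounding the largest deviation over $j$ by the root of the sum of squared deviations gives

$$\mu\le n+\sqrt{n\cdot9^mn}\le2\cdot3^mn.$$

Since $\ln n\le6m\ln T$, (4) gives $\mu\ln n/N\le12m(243/A)^m$. For large $A$, (F4) and Markov's inequality show that $\|G/N-I\|\le1/2$ with probability at least $7/8$. In that case the list is well conditioned.

By Hoeffding's inequality, $\Pr[\langle u_i,u_j\rangle>d/2]\le e^{-d/8}$ for $i\ne j$. By (4), $\ln n\le\ln T+5m\le6d/A$. Hence, for $A\ge192$,

$$n^2e^{-d/8}\le e^{-d/16}\le1/8. \tag{6}$$

A union bound completes the proof. ∎

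### Proof of Lemma 3

For a function $F$ of $(s,u)$, write $\|F\|_s=(\mathbb E_uF(s,u)^2)^{1/2}$. Put $b=\sigma^{-2}$, $v_i=w_ie^{-bs_i}$ and $\beta_i(s)=2b\sqrt{ss_i}/d$. Then

$$f(x(s,u))=e^{-bs}\sum_iv_i\exp\big(\beta_i(s)\langle u,u_i\rangle\big). \tag{7}$$

Write $\beta_i=\beta_i(S)$ and $\bar\beta=4\rho Bm/d$. For $s\in J$ we have $\beta_i(s)\le\beta_i\le\bar\beta$.

*Step 1: the outer shell controls the weights.* We have $e^{\beta\langle u,u'\rangle}=\prod_l(\cosh\beta+u_lu'_l\sinh\beta)$. So on shell $S$, the vector of degree-$m$ Fourier–Walsh coefficients of $f$ is $e^{-bS}\sum_ic_i\Phi(u_i)$, where

$$c_i=v_i(\cosh\beta_i)^{d-m}(\sinh\beta_i)^m,\qquad |c_i|\ge|v_i|\beta_i^m.$$

Parseval's identity and well conditioning give $\|f\|_S^2\ge e^{-2bS}\frac N2\sum_ic_i^2$. By Cauchy–Schwarz and (4),

$$\sum_i|v_i|\beta_i^m\le\sqrt{2T/N}\,e^{bS}\|f\|_S\le\sqrt2\,\big(e^{2\rho B}/\sqrt A\big)^m\|f\|_S. \tag{8}$$

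*Step 2: high degrees are negligible.* Expand the exponentials inside the sum in (7). Write $f=f_0+r$, where $f_0$ collects the Taylor terms of order $j<2m$.

The even moments of a sum of signs are at most the Gaussian ones, so $\mathbb E\langle u,u_i\rangle^{2j}\le(2d)^jj!$. Hence, for every $s\in J$,

$$\|r\|_s\le\Big(\sum_i|v_i|\beta_i^m\Big)\sum_{j\ge2m}\frac{\bar\beta^{\,j-m}(2d)^{j/2}}{\sqrt{j!}}.$$

Consecutive terms of the last series have ratio at most $\bar\beta\sqrt{d/m}\le4\rho B/\sqrt A\le1/2$. Since $\sqrt{(2m)!}\ge(2m/e)^m$, its first term is at most $(4e\rho B)^m$. With (8), this gives

$$\|r\|_s\le\eta\|f\|_S,\qquad \eta=3\big(4e\rho Be^{2\rho B}/\sqrt A\big)^m. \tag{9}$$

We have $\varepsilon\ge\big(\theta^2\sqrt{\gamma/(2B)}\big)^m$. So one choice of $A$, depending only on $\rho$, ensures $\eta\le9^{-m}\varepsilon/8$ for all $m$.

*Step 3: low degrees miss the target.* Averaging $f_0$ over $u$ removes the odd orders, and $\beta_i(s)^{2j}$ is a multiple of $s^j$. Therefore $\mathbb E_uf_0=e^{-bs}P(s)$ with $\deg P<m$.

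Let $h=f_0-g$ and $H=\max_{s\in J}\|h\|_s$. Since $\|h\|_s\ge|\mathbb E_uh|$, Lemma 1 gives $H\ge\varepsilon$. By (9), $\|f\|_S\le H+1+\frac12\|f\|_S$. Thus $\|f\|_S\le4H/\varepsilon$, and

$$\|r\|_s\le9^{-m}H/2\qquad\text{for all }s\in J.$$

*Step 4: the miss has noticeable probability.* Let $s$ be the smallest shell with $\|h\|_s=H$. On this shell, $h$ is a polynomial in $u$ of degree at most $2m-1$. By (F3) and the Paley–Zygmund inequality,

$$\Pr[\,|h|\ge H/2\,]\ge\tfrac9{16}\,9^{-(2m-1)}\ge5\cdot81^{-m}.$$

By Markov's inequality, $\Pr[\,|r|>H/4\,]\le4\cdot81^{-m}$. So with probability at least $81^{-m}$ we have $|f-g|=|h+r|\ge H/4\ge\varepsilon/4$. ∎

### Proof of Theorem 1

We prove both parts together. The adversary draws a fresh block of $81^m$ independent uniform directions at each round. Let $\mathcal F_{t-1}$ be generated by the blocks, examples and bandwidths of the rounds before $t$.

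Define an $\mathcal F_{t-1}$-measurable guess $\hat\sigma_t$ of the next bandwidth. In (a), take $\hat\sigma_t=\sigma_t$. In (b), take $\hat\sigma_t=\sigma_{t-1}$. For $t\ge2$, put

$$\pi_t=\Pr[\sigma_t\ne\hat\sigma_t\mid\mathcal F_{t-1}],\qquad \bar f_t=\mathbb E[f_t\mid\mathcal F_{t-1},\ \sigma_t=\hat\sigma_t],$$

with $\bar f_t=0$ if $\pi_t=1$. Since $f_1=0$, put $\pi_1=0$ and $\bar f_1=0$. Each $\bar f_t$ is a sketch with one bandwidth, centered at the earlier examples.

At round $t$ the adversary proceeds as follows.

1. If the earlier directions are well conditioned, it takes the shell $s_t$ given by Lemma 3 for $\bar f_t$. Otherwise it takes $s_t=S$.
2. It takes the direction $u_t$ in block $t$ that maximizes $|\bar f_t-g|$ on that shell.
3. If $u_t$ has inner product above $d/2$ with an earlier direction, it replaces $u_t$ by a direction for which this does not happen. One exists because $Te^{-d/8}<1$ by (6).
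4. It presents $x_t=x(s_t,u_t)$, with $y_t=1$ if $g(x_t)\ge\bar f_t(x_t)$ and $y_t=-1$ otherwise.

Then $\|x_t\|^2=2s_t\le4Bm$. For $t\ne t'$,

$$\|x_t-x_{t'}\|^2\ge2s_t+2s_{t'}-2\sqrt{s_ts_{t'}}\ge s_t+s_{t'}\ge4\rho=4\sigma_{\max}^2.$$

Let $\Delta_t=|\bar f_t(x_t)-g(x_t)|$. With probability at least $3/4$, the $T$ blocks together satisfy the conclusion of Lemma 2. On this event, by induction, step 3 never replaces a direction and the chosen directions stay well conditioned.

Block $t$ is independent of $\mathcal F_{t-1}$. Consider the event that the earlier directions are well conditioned but the maximum in step 2 is below $\varepsilon/4$. By Lemma 3, it has probability at most $(1-81^{-m})^{81^m}\le1/e$. Therefore

$$\Pr[\Delta_t\ge\varepsilon/4]\ge3/4-1/e\ge1/4. \tag{10}$$

We have $\ell(v,y)\ge0$ and $\ell(v,y)\ge1-yv$, with equality in the latter for $|v|\le1$. Block $t$ is independent of $(\mathcal F_{t-1},\sigma_t,f_t)$. Hence

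$$\begin{aligned}
\mathbb E[\ell(f_t(x_t),y_t)\mid\mathcal F_{t-1},\text{block }t]
&\ge(1-\pi_t)\big(1-y_t\bar f_t(x_t)\big)\\
&=(1-\pi_t)\big(\ell(g(x_t),y_t)+\Delta_t\big)\\
&\ge\ell(g(x_t),y_t)+\min\{\Delta_t,1\}-3\pi_t .
\end{aligned}$$

The last step uses $\ell(g(x_t),y_t)\le2$.

The two competitors have norm 1 in their own spaces and take values in $[0,1]$. The loss of $g$ is the average of their losses, so the better competitor does at least as well as $g$. Summing over $t$ and using (10),

$$\mathbb E\,\mathrm{Reg}_T\ge\varepsilon T/16-3\sum_t\mathbb E\pi_t.$$

In (b), the last sum is at most $U$. In (a), it is zero, and some outcome of the blocks gives a sequence with regret at least the mean. ∎

### Proof of Lemma 4

Let $a=\sigma^{-2}$ and $q=(a-1)/(a+1)$, so that $|q|\le\theta$. By (F1), for $s\ge0$,

$$e^{-as}=(1-q)\sum_{j\ge0}q^je^{-s}L_j(2s). \tag{11}$$

The terms with $j\ge2m$ contribute at most $\frac{1+\theta}{1-\theta}\theta^{2m}=\rho\theta^{2m}$ in absolute value. We express the other terms as a Fourier integral.

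Let $\xi\sim\mathcal N(0,I_d)$. For complex $|z|<1$, define

$$E(z,\xi)=\frac1{1-z}\exp\Big(\frac z{1+z}\|\xi\|^2-d\,\operatorname{artanh}z\Big)=\sum_{j\ge0}z^jQ_j(\xi).$$

For real $z$, the function $(1-z)E(z,\cdot)$ is the density of $\mathcal N(0,\frac{1+z}{1-z}I)$ relative to $\mathcal N(0,I)$. So, with $s=\|x\|^2/2$,

$$\mathbb E\big[E(z,\xi)e^{i\langle\xi,x\rangle}\big]=\frac{e^{-s(1+z)/(1-z)}}{1-z}=\sum_{j\ge0}z^je^{-s}L_j(2s).$$

On the disc $|z|\le1/4$ we have $|z/(1+z)|\le1/3$, so $E$ has an integrable majorant there. We may therefore compare coefficients, which gives $\mathbb E[Q_j(\xi)e^{i\langle\xi,x\rangle}]=e^{-s}L_j(2s)$.

Put $Q=(1-q)\sum_{j<2m}q^jQ_j$ and $\hat\nu(\xi)=\sum_t\nu_te^{i\langle\xi,x_t\rangle}$. Applying (11) to every pair of points gives

$$\nu^\top K_\sigma\nu\le\mathbb E\big[Q|\hat\nu|^2\big]+\rho\theta^{2m}\|\nu\|_1^2 .$$

We have $\mathbb E|\hat\nu|^2=\nu^\top K_1\nu$ and $|\hat\nu|\le\|\nu\|_1$. Splitting the expectation according to whether $|Q|\le\Lambda^2$, it remains to show that

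$$\mathbb E\big[\,|Q|\,\mathbf 1\{|Q|>\Lambda^2\}\big]\le\theta^{2m}. \tag{12}$$

Let $p=\ln(d/m)\ge8$ and $\tau=\sqrt{m/(10dp)}$. Then $2p\tau=2\sqrt{pe^{-p}/10}\le1/4$, and in particular $\tau\le1/8$. For $|z|=\tau$, put $\zeta=z/(1+z)$. The power series of $\zeta$ and $\operatorname{artanh}z$ give $|\zeta|\le2\tau$ and $|\zeta-\operatorname{artanh}z|\le2\tau^2$. The exponent in $E$ equals

$$\zeta(\|\xi\|^2-d)+d(\zeta-\operatorname{artanh}z).$$

For real $|v|\le1/4$, we have $\mathbb Ee^{v(\|\xi\|^2-d)}=(e^{-v}/\sqrt{1-2v})^d\le e^{2dv^2}$. Taking $v=p\operatorname{Re}\zeta$ gives

$$\|E(z,\cdot)\|_{L^p}\le2e^{8dp\tau^2+2d\tau^2}\le2e^m.$$

By Cauchy's formula and Minkowski's inequality, $\|Q_j\|_{L^p}\le2e^m\tau^{-j}$. Therefore

$$\|Q\|_{L^p}\le4e^m\sum_{j<2m}\tau^{-j}\le e^m\tau^{-2m}=(10e\,pe^p)^m=:\Gamma.$$

Since $\Lambda^2=\Gamma(e/\theta)^{2m}$, the left side of (12) is at most

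$$\frac{\Gamma^p}{\Lambda^{2(p-1)}}=\Gamma(\theta/e)^{2m(p-1)}\le(10e^3pe^{-p})^m\theta^{2m}\le\theta^{2m},$$

where the last step uses $p\ge8$. ∎

### Proof of Theorem 2

Fix the sequence. The set

$$\mathcal B_\sigma=\{(f(x_t))_{t\le T}:\|f\|_{\mathcal H_\sigma}\le1\}$$

is compact and convex, with support function $\nu\mapsto\sqrt{\nu^\top K_\sigma\nu}$. Taking square roots in Lemma 4 and comparing support functions gives

$$\mathcal B_\sigma\subseteq\Lambda\mathcal B_1+\sqrt{\rho+1}\,\theta^m[-1,1]^T.$$

So every competitor is within $R\sqrt{\rho+1}\,\theta^m$, at all the examples, of some $h\in\mathcal H_1$ with norm at most $R\Lambda$. KOGD has regret at most $R\Lambda\sqrt T$ against $h$. The claim follows because the hinge loss is 1-Lipschitz. ∎

### Proof of Theorem 3

We have $T=e^{k\lambda}$ and $d=k\lambda e^\lambda$. Taking $D$ large makes $\lambda$ as large as needed.

*Lower bound.* Take $m=\lceil k\rceil+1$. If $k\ge1$, then $m\le3k$ and $d/(Am)\ge2e^\lambda$. Hence

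$$(d/(Am))^m\ge2^me^\lambda T\ge k\lambda T=T\ln T.$$

If $k<1$, then $m=2$ and $T<e^\lambda$. Hence

$$(d/(2A))^2=e^{2\lambda}(\ln T)^2/(4A^2)\ge T\ln T.$$

So (3) holds in both cases. Since $m\le k+2$, Theorem 1 gives the deterministic and the randomized lower bounds.

*Upper bound.* Take $m=\lfloor k\lambda/(\lambda+3\ln\lambda)\rfloor$, so that $m\ge(1-3(\ln\lambda)/\lambda)k-1$. It suffices to achieve regret $R(1+\sqrt{\rho+1})\theta^mT$.

If $m=0$, the zero hypothesis does so, since its regret is at most $T$. Otherwise $k/4\le m\le k$, so $\lambda e^\lambda\le d/m\le4\lambda e^\lambda$. For large $\lambda$, this gives $d\ge e^8m$ and

$$\Lambda^2\theta^{-2m}\le(\lambda^3e^\lambda)^m\le e^{k\lambda}=T.$$

Thus $\Lambda\sqrt T\le\theta^mT$, and Theorem 2 applies. ∎

### Proof of Corollary 1

We have $\theta^k=T^{-\ln(1/\theta)/\lambda}$ and $k\le\ln T$. The zero hypothesis gives $\mathrm{Reg}^*(T,d)\le T$. When $\lambda\to\infty$, Theorem 3 therefore gives the first claim of (a) and part (c).

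If also $d=T^{o(1)}$, then $k\to\infty$. The factors $c/\sqrt{k+1}$ and $CR$ are then $\theta^{o(k)}$, which gives the second claim of (a). In (b), $k$ is bounded.

For (d), the upper bound is (2). For the lower bound, let $\lambda_0=\max\{\ln D,4\ln(1/\theta)\}$ and $T=\lfloor\exp(de^{-\lambda_0})\rfloor$. For large $d$ we have $T\ge3$ and $\lambda\ge\lambda_0$, so $\theta^k\ge T^{-1/4}$. Theorem 3 then gives

$$\frac{\mathrm{Reg}^*(T,d)}{\sqrt T}\ge\frac{c\,T^{1/4}}{\sqrt{1+\ln T}}=e^{\Omega(d)}.\qquad∎$$
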